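# OPTIMAL RATES OF LINEAR TIME-INVARIANT DISTRIBUTED OPTIMIZATION OVER UNKNOWN BALANCED DIGRAPHS: LOWER BOUNDS AND NABLA FRACTIONAL DESIGNS

Claude

*Autonomous unpublished manuscript*

This paper determines how fast a linear time-invariant protocol can solve strongly convex distributed optimization problems when it is tuned neither to the graph nor to the strong convexity constant. The agents run identical filters with possibly infinite memory, evaluate gradients at their own states, and exchange $d$ vectors per step over a strongly connected digraph with doubly stochastic weights. Suppose that such a protocol stays bounded for all these graphs and all $l$-smooth strongly convex quadratic costs. It is proved that its error is then not $o(k^{-d/(d+1)})$, even on a fixed undirected path. An explicit nabla fractional protocol of order $1/(d+1)$ attains the rate $O(k^{-d/(d+1)})$ for all $l$-smooth strongly convex costs, under unknown constant disturbances. If $l$ is also unknown, the optimal exponent is $1/2$ for every $d$. It is attained by the active disturbance rejection algorithm of Zeng, Wei, Zhou and Yue at order $1/2$.

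*Keywords:* distributed optimization, nabla fractional difference, lower bound, balanced digraph, disturbance rejection

*Classification:* 68W15, 26A33, 90C25, 93D10

## 1. INTRODUCTION

On undirected graphs, distributed optimization needs little tuning. The proportional-integral algorithm of [8] converges exponentially for all positive gains when the costs are smooth and strongly convex. The method of [10] converges linearly with a step size that depends only on the smoothness constant. On balanced digraphs, the guarantees of [4, 8, 9] come with conditions on the gains or the network. The condition in [8], for instance, involves a Laplacian eigenvalue and the strong convexity constant.

Nabla fractional algorithms for directed graphs were designed in [6, 7], and [13] used adaptive weights to avoid Laplacian information. Zeng, Wei, Zhou and Yue [18] applied active disturbance rejection control (ADRC) to agents of order $\alpha$, using fixed gains and a fractional extended state observer (Frac-ESO). On undirected graphs they obtained a transient bound of order $k^{-\alpha/2}$, and exact convergence under constant disturbances. They left balanced digraphs for future work. This raises the question of how far such a fixed-gain design can be improved, by other orders, observers, memory kernels or messages, if it must work on every balanced digraph.

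The known lower bounds address other questions. Those of [11, 14] concern algorithms that may be tuned to the spectral parameters of the network. The closest works in method are [15], which derived pole and zero conditions on the transfer function of a distributed algorithm, and [19], which studied optimal geometric rates in the frequency domain.

This paper answers the question for linear time-invariant protocols in the sense of Definition 2.2, when the graph and the strong convexity constant are unknown. For protocols that exchange $d$ vectors per step, the results are as follows.

| Smoothness constant | Optimal rate | Attained by |
|---|---|---|
| known | $k^{-d/(d+1)}$ | a new cascade of order $1/(d+1)$ |
| unknown | $k^{-1/2}$ | the algorithm of [18] at order $1/2$ |

The lower bounds assume no fractional structure, so fractional designs are optimal within a much larger class. Time-varying and adaptive gains are outside this class. Section 2 fixes the setting, Section 3 proves the bounds, Section 4 works out two examples, and Section 5 concludes.

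## 2. PRELIMINARY

The open unit disc is denoted by $\mathbb D$. A set is called discrete if it has no accumulation point in $\mathbb D$. For a square matrix, $\operatorname{Re}B=(B+B^{\mathsf H})/2$. Positive constants $c,C$ may change from line to line.

### 2.1. Nabla fractional calculus

The transform of a sequence $x$ is the formal series $X(z)=\sum_{k\ge1}x(k)z^{k-1}$, written with the corresponding capital letter. For $\alpha\in(0,1)$, the Caputo nabla difference with initial time $0$ is [5]

$$\nabla^\alpha x(k)=\sum_{j=0}^{k-1}(-1)^j\binom{\alpha}{j}[x(k-j)-x(0)].\tag{1}$$

Its transform is $(1-z)^\alpha[X-x(0)/(1-z)]$. The Taylor coefficients of $1-(1-z)^\alpha$ are nonnegative and sum to $1$.

**Lemma 2.1.** Let $s=(1-z)^\eta$ with $\eta\in(0,1)$, and let $F$ be a rational function of $s$ that is bounded for $z\in\mathbb D$. Then its $k$th Taylor coefficient in $z$ is $O(k^{-1-\eta})$. If $F=O(s^j)$ as $s\to0$, the $k$th coefficient of $F/(1-z)$ is $O(k^{-j\eta})$.

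*Proof.* Since $F$ has no pole on $s(\overline{\mathbb D})$, it extends holomorphically to a slit disc $\{|z|<1+\varepsilon\}\setminus[1,\infty)$. By the transfer theorem of [2], a function holomorphic there and $O(|1-z|^b)$ at $z=1$ has coefficients $O(k^{-1-b})$. Apply this to $F-F|_{s=0}$ and to $F/(1-z)$. □

Two standard facts will also be used. First, splitting the sum at $j=k/2$ gives

$$\sum_{j=1}^{k-1}j^{-1-\varepsilon}(k-j)^{-\gamma}\le Ck^{-\gamma},\qquad \varepsilon>0,\quad 0<\gamma<1.\tag{2}$$

Second, Harnack's inequality states that a nonnegative harmonic function $u$ on $\mathbb D$ satisfies $u(r)\le 2u(0)/(1-r)$ for $0<r<1$. On the right half-plane it gives $t\,u(t)\ge t'u(t')$ for $0<t'\le t$.

### 2.2. Convexity and smoothness

A function is $l$-smooth if its gradient is $l$-Lipschitz. Every convex $l$-smooth function $\phi$ satisfies [12, Theorem 2.1.5]

$$\phi(y)\ge\phi(x)+\nabla\phi(x)^\top(y-x)+\frac1{2l}\|\nabla\phi(y)-\nabla\phi(x)\|^2.\tag{3}$$

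### 2.3. Graph theory

Let $L$ be the Laplacian of a digraph on $N$ agents with nonnegative weights, and let $J=\mathbf 1\mathbf 1^\top/N$. Kronecker products with $I_n$ are suppressed. The graph is *balanced* if $\mathbf 1^\top L=0$. A strongly connected balanced graph satisfies

$$LJ=JL=0,\qquad \operatorname{Re}L\succeq c(I-J).\tag{4}$$

It is *normalized* if all $L_{ii}\le1$. Then $I-L$ is doubly stochastic, so $\|I-L\|\le1$. For $W=I-L/2$, the parallelogram law and (4) give

$$\|W\xi\|^2+\|(I-W)\xi\|^2\le\|\xi\|^2,\qquad \|W(I-J)\|<1.\tag{5}$$

### 2.4. Problem description

As in [18], the agents have states $x_i\in\mathbb R^n$, inputs $u_i$ and unknown disturbances $q_i$, with

$$\nabla^\alpha x_i(k)=u_i(k)+q_i(k).\tag{6}$$

They seek the minimizer $x^*$ of $\sum_i f_i$. Write $\mathbf x^*=\mathbf 1\otimes x^*$, $e=x-\mathbf x^*$ and $g_i(k)=\nabla f_i(x_i(k))$.

**Assumption 1.** The digraph is strongly connected, balanced and normalized.

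**Assumption 2.** Each $f_i$ is $l$-smooth and $m$-strongly convex for some $m>0$.

The algorithm of [18, (22)], with gains $\rho,\omega>0$ and $\sum_iv_i(0)=0$, is

$$\begin{cases}u=-\rho Lx-\rho v-\rho g-\hat q,\\ \nabla^\alpha v=\rho Lx,\\ \nabla^\alpha\hat x=\hat q+2\omega(x-\hat x)+u,\\ \nabla^\alpha\hat q=\omega^2(x-\hat x).\end{cases}\tag{7}$$

The next definition replaces the plant, observer and controller by an arbitrary filter.

**Definition 2.2.** A *protocol with $d\ge1$ messages* is a $(1+d)\times(1+d)$ matrix $K(z)$ that is meromorphic in $\mathbb D$ and holomorphic at $0$ with real Taylor coefficients. From rest and without disturbance, the state $x_i$ and the messages $y_i\in(\mathbb R^n)^d$ of each agent obey

$$\begin{bmatrix}X_i\\ Y_i\end{bmatrix}=-\begin{bmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{bmatrix}\begin{bmatrix}G_i\\ \sum_jL_{ij}Y_j\end{bmatrix}\tag{8}$$

in each coordinate of $\mathbb R^n$. To make the messages well defined, $I+\lambda K_{22}(0)$ is required to be invertible for $|1-\lambda|\le1$.

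This allows any number of linear states, delays and fractional differences, as well as implicit steps. Algorithm (7) is a protocol with $d=1$ and $y_i=x_i$. Eliminating the messages, as in [15], gives

$$X=-P(z,L)G,\qquad P(z,\lambda)=K_{11}-\lambda K_{12}(I+\lambda K_{22})^{-1}K_{21}.\tag{9}$$

Thus $P$ is a ratio of polynomials in $\lambda$ of degree at most $d$. A pair $(z,\lambda)$ is called *regular* if $K(z)$ is finite and $I+\lambda K_{22}(z)$ is invertible.

**Definition 2.3.** Let $l\in(0,\infty]$. A protocol is *$l$-safe* if (8) has a solution with bounded $x$ for every graph satisfying Assumption 1 and all quadratic costs with Hessians $0\prec H_i\preceq lI$, in dimensions $n=1,2$. For $l=\infty$ the Hessians have no upper bound, and $1/l=0$.

## 3. MAIN RESULTS

This section first proves the lower bound. It then gives a convergence criterion and applies it to two algorithms.

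### 3.1. The lower bound

Fix an $l$-safe protocol.

**Lemma 3.1.** Let $(z,\lambda)$ be regular with $z\in\mathbb D$ and $|1-\lambda|<1$, and put $F=1/l+P(z,\lambda)$. Then $F\notin(-\infty,0)$. If $z$ is real, then $\operatorname{Re}F\ge0$.

*Proof.* For large $N$, the point $1-\lambda$ is interior to the convex hull of the powers of $\zeta=\exp(2\pi\mathrm i/N)$. Hence $1-\lambda=\sum_{j=0}^{N-1}p_j\zeta^j$ with $p_j>0$ and $\sum_jp_j=1$. The circulant Laplacian

$$(Lx)_i=x_i-\sum_jp_jx_{i+j}$$

satisfies Assumption 1. It has the eigenvector $\xi=(\zeta^i)_i$ with eigenvalue $\lambda$.

Take $f_i(x)=\frac12x^\top H_ix-b_i^\top x$ with $0\prec H_i\preceq lI$, and let $H=\operatorname{diag}(H_i)$. Then (9) gives

$$[I+HP(z,L)]\,G=-b/(1-z).$$

Safety makes $G$ holomorphic in $\mathbb D$. So the identity holds at every $z$ that forms a regular pair with all eigenvalues of $L$, which excludes only a discrete set. Since $b$ is arbitrary, $H^{-1}+P(z,L)$ is invertible at every such $z$.

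If $F<0$, take $n=1$ and $H_i^{-1}=1/l-F$. Then $[H^{-1}+P(z,L)]\xi=0$, a contradiction.

If $z$ is real and $\operatorname{Re}F<0$, take $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. The vectors $\xi_i$ and $\xi_i'=-F\xi_i$ satisfy $\xi_i^\top\xi_i'=-\operatorname{Re}F>0$. Define

$$H_i^{-1}=\frac1lI+\frac{\xi_i'\xi_i'^{\top}}{\xi_i^\top\xi_i'}+I-\xi_i\xi_i^\top\succ\frac1lI.$$

The matrix $P(z,L)$ is real, so $[H^{-1}+P(z,L)]\xi=\xi'+F\xi=0$. This is again a contradiction.

At the excluded values of $z$, the first assertion follows from the open mapping theorem and the second from continuity. □

The substitution $\lambda=2w/(1+w)$ maps $\operatorname{Re}w>0$ onto $|1-\lambda|<1$. From now on write

$$F(z,w)=\frac1l+P\Big(z,\frac{2w}{1+w}\Big).$$

**Lemma 3.2.** Suppose that $F(\cdot,0)\not\equiv0$, and fix distinct $w_1,\dots,w_{d+1}\in(0,1]$. There are $c,C>0$ such that, for all $r\in(0,1)$ outside a discrete set,

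$$F(r,t)\ge c\,\frac{1-r}{t}\,|F(r,0)|,\qquad 1-r\le t\le1,\tag{10}$$

$$|F(r,t)-1/l|\le Ct^{-d}\max_j|F(r,w_j)-1/l|,\qquad 0<t\le1.\tag{11}$$

*Proof.* Over the field of meromorphic functions on $\mathbb D$, write

$$F(z,w)=F(z,0)\,\frac{U(z,w)}{D(z,w)},$$

where $U,D$ are coprime polynomials in $w$ of degree at most $d$ with constant term $1$. By Bézout's identity they remain coprime when evaluated at any $z$ outside a discrete set $\Sigma$. Enlarge $\Sigma$ to contain the poles of $K$ and of all coefficients, and the zeros of $F(\cdot,0)$.

Let $z\notin\Sigma$. Near a zero or a pole, the rational function $F(z,\cdot)$ takes infinitely many negative values. Only finitely many $w$ give irregular pairs, so Lemma 3.1 excludes zeros and poles in $\operatorname{Re}w>0$. Therefore

$$D(z,w)=\prod_{j=1}^d(1+\sigma_jw),\qquad \operatorname{Re}\sigma_j\ge0,\tag{12}$$

and $U$ has the same form. In particular, $|U(z,t)|\ge1$ and $|D(z,t)|\ge1$ for $t>0$.

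The numbers $-\sigma_j$ are the roots of the monic polynomial $w^dD(z,1/w)$. Hence, for $t>0$, the sum $\sum_j\operatorname{Log}(1+\sigma_jt)$ is a continuous logarithm of $D(\cdot,t)$ on $\mathbb D\setminus\Sigma$. By the argument principle, $D(\cdot,t)$ has no zero or pole in $\Sigma$ either. So $\log|D(\cdot,t)|$ is nonnegative and harmonic on all of $\mathbb D$.

Interpolation in $t$ shows that the coefficients of $D$ are holomorphic in $\mathbb D$. Since $D(0,0)=1$, it follows that $\log|D(0,t)|\le Ct$ for $t\le1$. Harnack's inequality now gives

$$\log|D(r,1-r)|\le\frac2{1-r}\log|D(0,1-r)|\le2C.$$

Thus $|F(r,1-r)|\ge c|F(r,0)|$. The function $F(r,\cdot)$ is real on the positive axis, and by Lemma 3.1 it has nonnegative real part in the right half-plane. Harnack's inequality there gives $tF(r,t)\ge(1-r)F(r,1-r)$ for $t\ge1-r$. This proves (10).

For $0<t\le1$, (12) implies

$$t^d|D(r,1)|\le|D(r,t)|\le|D(r,1)|.$$

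The function $[F(r,w)-1/l]D(r,w)$ is a polynomial of degree at most $d$. By Lagrange interpolation at the $w_j$, its modulus on $[0,1]$ is at most $C|D(r,1)|\max_j|F(r,w_j)-1/l|$. Dividing by $|D(r,t)|$ proves (11). □

The *test problem* is the undirected path on $N$ agents with edge weights $1/4$ and scalar costs

$$f_i(x)=\frac m2(x-a_i)^2,\qquad a=(1,0,\dots,0)^\top,\tag{13}$$

for any fixed finite $m\in(0,l]$.

**Theorem 3.3.** Let a protocol with $d$ messages be $l$-safe. If $l<\infty$, let $\gamma=d/(d+1)$ and $N\ge d+2$. If $l=\infty$, let $\gamma=1/2$ and $N\ge2$. Then there is $c>0$ such that the trajectory from rest on the test problem satisfies

$$\mathcal E(r):=(1-r)\sum_{k\ge1}r^{k-1}\|e(k)\|\ge c(1-r)^\gamma\tag{14}$$

for all $r<1$ close to $1$. In particular,

$$\limsup_{k\to\infty}k^\gamma\|x(k)-\mathbf x^*\|>0.$$

*Proof.* The eigenvalues of $L$ are $\lambda_j=\sin^2(\pi j/2N)$ for $0\le j<N$, with eigenvectors $(\cos(\pi j(i-\frac12)/N))_i$. So the numbers $w_j=\lambda_j/(2-\lambda_j)$, $j\ge1$, are distinct and lie in $(0,1)$. All coordinates $a^{(j)}$ of $a$ in the orthonormal eigenbasis are nonzero.

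Put $P_j=P(r,\lambda_j)$. Since $\mathbf x^*=Ja$, equation (9) gives, outside a discrete set of $r$,

$$(1-r)E^{(0)}(r)=-\frac{a^{(0)}}{1+mP_0},\qquad (1-r)E^{(j)}(r)=\frac{mP_j\,a^{(j)}}{1+mP_j}\quad(j\ge1).\tag{15}$$

Each left side has modulus at most $\mathcal E=\mathcal E(r)$. It suffices to consider those $r$ for which $\mathcal E$ is below a small fixed constant. For them, (15) yields

$$|F(r,0)|\ge c/\mathcal E,\qquad |F(r,w_j)-1/l|\le C\mathcal E\quad(j\ge1).\tag{16}$$

If any such $r$ exists, then $F(\cdot,0)\not\equiv0$ and Lemma 3.2 applies.

If $l=\infty$, use (10) with $t=w_1$. This gives $C\mathcal E\ge c(1-r)/\mathcal E$, which is (14).

If $l<\infty$, take $t=\max\{1-r,\mathcal E^{1/d}\}$. Then (10), (11) and (16) give

$$c\,\frac{1-r}{t\,\mathcal E}\le F(r,t)\le\frac1l+Ct^{-d}\mathcal E\le\frac1l+C.$$

Hence $t\,\mathcal E\ge c(1-r)$. Either $\mathcal E\ge c$ or $\mathcal E^{1+1/d}\ge c(1-r)$, and both imply (14).

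Continuity of $\mathcal E$ covers the excluded values of $r$. Finally, $\|e(k)\|=o(k^{-\gamma})$ would imply $\mathcal E(r)=o((1-r)^\gamma)$. □

**Remark 3.4.** The test problem is undirected and has condition number $1$. Only boundedness is required on the other problems. Thus the network-independent linear convergence of [10] has no counterpart on balanced digraphs within Definition 2.2.

### 3.2. A convergence criterion

The next lemma uses a multiplier of Zames and Falb [17], with exponential weights as in [1]. The kernels here decay only polynomially, so the weights leave a remainder. It is controlled by a convolution inequality.

**Lemma 3.5.** Let $\gamma,\eta\in(0,1)$, and let $\phi$ be strongly convex and $l$-smooth with $\phi(0)=0$ and $\nabla\phi(0)=0$. Suppose that

$$e(k)=b(k)-\sum_{j=0}^{k-1}T_jh(k-j),\qquad h(k)=\nabla\phi(e(k)),\qquad k\ge1,$$

where $b(k)=O(k^{-\gamma})$ and the real matrices $T_j$ are $O(j^{-1-\eta})$. Put $\tilde T(z)=I/l+\sum_jT_jz^j$. Suppose also that

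$$\operatorname{Re}\big[\overline{M(z)}\,\tilde T(z)\big]\succeq cI\qquad(|z|=1)\tag{17}$$

for some $M(z)=\mu_0-\sum_{j\ge1}\mu_jz^j$ with $\mu_j\ge0$ and $\sum_{j\ge1}\mu_j<\mu_0$. Then $e(k)=O(k^{-\gamma})$.

*Proof.* Set $e(k)=h(k)=0$ for $k\le0$, and define

$$\xi=e-h/l,\qquad \psi=e^\top h-\phi(e)-\|h\|^2/(2l).$$

Strong convexity gives $\|e(k)\|+\|\xi(k)\|\le C\|h(k)\|$. Applying (3) with $(x,y)=(e(k),0)$ and with $(x,y)=(e(k'),e(k))$ gives, for all integers $k,k'$,

$$\psi(k)\ge0,\qquad \xi(k)^\top[h(k)-h(k')]\ge\psi(k)-\psi(k').\tag{18}$$

Let $\beta\in(0,1)$. For a horizon $\tau$, write $h_{[\tau]}=(\beta^{\tau-k}h(k))_{k=1}^\tau$, and similarly for other sequences. Power series act on these finite vectors by causal convolution. The constants $c,C$ below do not depend on $\beta$ or $\tau$.

The series $M^{-1}$ has summable coefficients. Extend the finite vector $Mh_{[\tau]}$ by zero, and apply Parseval's identity to $\tilde TM^{-1}$. By (17),

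$$\langle\tilde Th_{[\tau]},Mh_{[\tau]}\rangle\ge c\|h_{[\tau]}\|^2.\tag{19}$$

For $M_\beta(z)=M(\beta z)$, (18) gives

$$\begin{aligned}\langle\xi_{[\tau]},M_\beta h_{[\tau]}\rangle&=\sum_{k\le\tau}\beta^{2(\tau-k)}\xi(k)^\top\Big[\mu_0h(k)-\sum_{j\ge1}\mu_j\beta^{2j}h(k-j)\Big]\\&\ge\sum_{k\le\tau}\beta^{2(\tau-k)}\Big[\mu_0\psi(k)-\sum_{j\ge1}\mu_j\beta^{2j}\psi(k-j)\Big]\ge0.\end{aligned}$$

The last step follows by shifting the index in each delayed term. Consequently,

$$\langle\xi_{[\tau]},Mh_{[\tau]}\rangle\ge-C\sum_{j\ge1}\mu_j(1-\beta^j)\,\|h_{[\tau]}\|^2.\tag{20}$$

The equation for $e$ reads $\xi_{[\tau]}=b_{[\tau]}-\tilde Th_{[\tau]}-\Delta$, where

$$\Delta(k)=\beta^{\tau-k}\sum_{j\ge1}(1-\beta^j)T_jh(k-j),\qquad \|\Delta\|\le\sum_{j=1}^{\tau-1}(1-\beta^j)\|T_j\|\,\|h_{[\tau-j]}\|.$$

Pair this equation with $Mh_{[\tau]}$ and use (19) and (20). The coefficient in (20) tends to zero as $\beta\to1$, and $1-\beta^j\le[(1-\beta)j]^{\eta/2}$. For $\beta$ near $1$, it follows that

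$$\|h_{[\tau]}\|\le C\|b_{[\tau]}\|+C(1-\beta)^{\eta/2}\sum_{j=1}^{\tau-1}j^{-1-\eta/2}\|h_{[\tau-j]}\|.$$

By (2), one can fix $\beta$ so that the last term is at most $\frac12A\tau^{-\gamma}$ whenever $\|h_{[j]}\|\le Aj^{-\gamma}$ for all $j<\tau$. For this $\beta$, $\|b_{[\tau]}\|=O(\tau^{-\gamma})$. Induction with a large $A$ gives $\|h(\tau)\|\le\|h_{[\tau]}\|\le A\tau^{-\gamma}$, and the claim follows. □

In the rest of this section,

$$\eta=\frac1{d+1},\qquad\gamma=\frac d{d+1},\qquad s=(1-z)^\eta.$$

**Lemma 3.6.** Let Assumption 2 hold. Suppose that

$$X=\Theta+X^0-\mathbf PG,\qquad \theta(k)=O(k^{-\gamma}),$$

where $\mathbf P$ and $X^0$ are real rational functions of $s$, holomorphic for $z\in\mathbb D$, and $\mathbf PJ=J\mathbf P=P_0J$ with $P_0$ scalar. Let $Z=s$ or $Z=s/(s+\rho)$ with $\rho>0$. Assume that, on $\mathbb D$,

(a) $\operatorname{Re}\big[\bar Z(\mathbf P+\frac1{2l}I)\big]\succeq0$;

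(b) $\|\mathbf P(I-J)\|\le C|s|^d$, and $1/P_0=O(s^d)$ as $z\to1$;

(c) $\|(1-z)JX^0\|\le C$ and $\|(1-z)(I-J)X^0\|\le C|s|^d$.

Then $x(k)-\mathbf x^*=O(k^{-\gamma})$.

*Proof.* Both choices of $Z$ satisfy $|\arg Z|\le\pi/4$, and on $\overline{\mathbb D}$ they vanish only at $z=1$. Their nonconstant Taylor coefficients are nonpositive. For the second choice, this is seen by expanding $\rho/(s+\rho)$ in powers of $1-s$. So $M=Z+\varepsilon$ has the form required in Lemma 3.5 for every $\varepsilon>0$.

By (a) and $m\le l$,

$$\operatorname{Re}\big[\bar Z(I+\tfrac m2\mathbf P)\big]\succeq\tfrac34(\operatorname{Re}Z)I\succeq\tfrac12|Z|I.$$

Therefore $S=(I+\frac m2\mathbf P)^{-1}$ and $T=S\mathbf P=\frac2m(I-S)$ are bounded on $\mathbb D$. By Lemma 2.1 their coefficients are $O(j^{-1-\eta})$.

Let $f(x)=\sum_if_i(x_i)$ and $g^*=\nabla f(\mathbf x^*)$, so that $Jg^*=0$. The function

$$\phi(e)=f(\mathbf x^*+e)-f(\mathbf x^*)-e^\top g^*-\tfrac m4\|e\|^2$$

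is strongly convex and $l$-smooth. With $h=\nabla\phi(e)=g-g^*-\frac m2e$, one obtains

$$E=B-TH,\qquad B=S\Theta+\frac{S\,[(1-z)X^0-\mathbf x^*-\mathbf Pg^*]}{1-z}.$$

By (b), $SJ=O(s^d)$ on $\mathbb D$. Together with (b) and (c), this makes the last numerator $O(s^d)$ on $\mathbb D$. Lemma 2.1 and (2) give $b(k)=O(k^{-\gamma})$.

It remains to check (17). For a complex vector $\xi$, put $\chi=T\xi$, so that $\chi=\mathbf P(\xi-\frac m2\chi)$. By (a) and $\|\xi-\frac m2\chi\|^2\le\frac43\|\xi\|^2+m^2\|\chi\|^2$,

$$\operatorname{Re}[\bar Z\xi^{\mathsf H}\chi]\ge\operatorname{Re}Z\Big(\frac m2\|\chi\|^2-\frac1{2l}\big\|\xi-\tfrac m2\chi\big\|^2\Big)\ge-\frac{2\operatorname{Re}Z}{3l}\|\xi\|^2.$$

Hence $\operatorname{Re}[\bar Z\tilde T]\succeq\frac{\operatorname{Re}Z}{3l}I$ on $\overline{\mathbb D}$. Dividing by $Z$ and letting real $z$ increase to $1$ gives $\operatorname{Re}\tilde T(1)\succeq\frac1{3l}I$.

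So $\operatorname{Re}\tilde T\succeq\frac1{6l}I$ on an arc around $1$, and (17) holds on that arc for every $\varepsilon>0$. Off the arc, $\operatorname{Re}Z$ is bounded away from zero, and (17) holds for small $\varepsilon$. Lemma 3.5 completes the proof. □

### 3.3. Algorithm construction

The gradient is passed through $d-1$ fractional consensus filters before it drives a reference state $y_i^d$. Cascades of integer-order consensus filters were used for average tracking in [3].

Set $y_i^0(0)=y_i^0(1)=0$ and $y_i^0(k)=\nabla f_i(x_i(k-1))$ for $k\ge2$. Start from $y_i^\nu(0)=0$ for $\nu<d$ and $y_i^d(0)=x_i(0)$. With $W=I-L/2$, the algorithm is

$$\begin{cases}y_i^\nu(k)=\sum_jW_{ij}y_j^\nu(k-1)+\nabla^\eta[y_i^{\nu-1}-y_i^\nu](k),\qquad 1\le\nu<d,\\[2pt] y_i^d(k)=\sum_jW_{ij}y_j^d(k-1)-\kappa\nabla^\eta y_i^{d-1}(k),\\[2pt] u_i(k)=y_i^d(k)+[\nabla^\alpha x_i(k)-x_i(k)]-\hat q_i(k).\end{cases}\tag{21}$$

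Here $\hat q_i(1)=0$ and $\hat q_i(k)=\nabla^\alpha x_i(k-1)-u_i(k-1)$ for $k\ge2$, which is a time-delay disturbance estimate as in [16].

The algorithm is explicit. In the first line, $y_i^\nu(k)$ occurs on the right only with coefficient $-1$, so it is found by dividing by $2$. By (1), the bracket in the last line involves only past states. Each agent transmits the $d$ vectors $y_i^1,\dots,y_i^d$.

**Theorem 3.7.** Let Assumptions 1 and 2 hold, let $\alpha\in(0,1)$, and let $0<\kappa\le1/(4dl)$. Suppose that $q_i(k)-q_i(k-1)=O(k^{-d/(d+1)})$, as is the case for constant disturbances. Then (6) and (21) satisfy, for every $x(0)$,

$$\|x_i(k)-x^*\|=O\big(k^{-d/(d+1)}\big).$$

*Proof.* By (6), $\hat q(k)=q(k-1)$ for $k\ge2$, and $x=y^d+\theta$ with $\theta=q-\hat q=O(k^{-\gamma})$.

Put $\Omega=I-zW$ and $R=s(\Omega+sI)^{-1}$. Transforming (21) gives $Y^0=zG$, then $Y^\nu=RY^{\nu-1}$ for $1\le\nu<d$, and finally $\Omega Y^d=Wx(0)-\kappa sY^{d-1}$. So the trajectory has the form in Lemma 3.6, with

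$$X^0=\Omega^{-1}Wx(0),\qquad \mathbf P=\kappa zs\,\Omega^{-1}R^{d-1}=\kappa z\Big(s\Omega^{-1}-\sum_{\nu=1}^{d-1}R^\nu\Big).\tag{22}$$

The last equality follows from $s\Omega^{-1}R=s\Omega^{-1}-R$.

On the range of $J$, $\Omega$ acts as $1-z=s^{d+1}$, so $P_0=\kappa zs^{-d}(1+s^d)^{1-d}$. On the range of $I-J$, (5) gives $\operatorname{Re}\Omega\succeq cI$. Hence $\Omega^{-1}$ and $(\Omega+sI)^{-1}$ are bounded there. This proves (b) and (c).

To prove (a), let $\chi=\Omega\xi$, so that $\xi=\chi+zW\xi$. By (5),

$$\begin{aligned}2\operatorname{Re}(z\chi^{\mathsf H}W\xi)&=\|\xi\|^2-\|zW\xi\|^2-\|\chi\|^2\ge\|(I-W)\xi\|^2-\|\chi\|^2,\\ 2\operatorname{Re}(z\chi^{\mathsf H}(I-W)\xi)&\ge-\|(I-W)\xi\|^2-\|\chi\|^2.\end{aligned}$$

Adding these inequalities gives $\operatorname{Re}(z\Omega^{-1})\succeq-I$.

Let $\delta=\pi\eta/2$. Then $|s|\le\sqrt2$ and $|s|\le\operatorname{Re}s/\cos\delta\le\sqrt2\operatorname{Re}s$. Since $\operatorname{Re}\Omega\succeq0$, one has $\|R\|\le1/\cos\delta$. Moreover, $\cos^d\delta\ge1-d\delta^2/2\ge1/2$. Therefore (22) yields

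$$\operatorname{Re}(\bar s\mathbf P)\succeq-\kappa\Big(|s|^2+|s|\sum_{\nu=1}^{d-1}(\cos\delta)^{-\nu}\Big)I\succeq-2d\kappa(\operatorname{Re}s)I\succeq-\frac{\operatorname{Re}s}{2l}I.$$

This is (a) with $Z=s$, and Lemma 3.6 applies. □

### 3.4. The ADRC algorithm of order one half

**Theorem 3.8.** Let the digraph be strongly connected and balanced, not necessarily normalized. Let Assumption 2 hold and let the disturbances be constant. For $\alpha=1/2$, all $\rho,\omega>0$ and all initial data with $\sum_iv_i(0)=0$, the system (6), (7) has a unique trajectory, and

$$\|x_i(k)-x^*\|=O(k^{-1/2}).$$

*Proof.* Here $d=1$ and $s=(1-z)^{1/2}$. The observer errors $\tilde x=x-\hat x$ and $\tilde q=q-\hat q$ satisfy $\nabla^\alpha\tilde x=\tilde q-2\omega\tilde x$ and $\nabla^\alpha\tilde q=-\omega^2\tilde x$. They are uniquely determined, and

$$(1-z)\tilde Q=\frac{s\,[(s+2\omega)\tilde q(0)-\omega^2\tilde x(0)]}{(s+\omega)^2}=O(s).$$

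Each step of (7) then inverts the map $x\mapsto x+\rho(1+\rho)Lx+\rho\nabla f(x)$. This map is continuous and strongly monotone, hence bijective.

Put $Z=s/(s+\rho)$. Eliminating $v$ gives $X=X^0-\mathbf PG$, where

$$\mathbf P=Z\Big(L+\frac{Zs}\rho I\Big)^{-1},\qquad (1-z)X^0=\mathbf P\Big[\frac{s\,x(0)+(1-z)\tilde Q}{\rho}-v(0)\Big].$$

On $\mathbb D$ one has $|\arg Z|\le|\arg s|<\pi/4$, so $\operatorname{Re}(Zs)>0$. By (4), the inverse exists and $\operatorname{Re}(\bar Z\mathbf P)\succeq0$. Thus (a) holds for every $l$.

Also $P_0=\rho/s$, and (4) gives $\mathbf P(I-J)=O(s)$. This is (b). Condition (c) follows from (b) and $Jv(0)=0$. Lemma 3.6 gives the rate. □

**Corollary 3.9.** Consider the exponents $\gamma$ for which some protocol with $d$ messages has error $O(k^{-\gamma})$ from rest on every problem satisfying Assumptions 1 and 2. The implied constant may depend on the problem. If $l$ is fixed in advance, the largest such exponent is $d/(d+1)$. If one protocol must serve all $l$, it is $1/2$.

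*Proof.* A convergent protocol is safe, so Theorem 3.3 excludes larger exponents. From rest and without disturbance, (21) is a protocol with $d$ messages and (7) is a protocol with one message. Theorems 3.7 and 3.8 show that the exponents are attained. □

## 4. EXAMPLE STUDY

Both examples are computed analytically on the test problem (13), from rest and without disturbance. The pseudoinverse of $L$ is denoted by $L^\dagger$.

**Example 4.1.** For algorithm (21), equations (15) and (22) give

$$(1-z)E=s^d\Big[2^dm\kappa(L^\dagger)^da-\frac{Ja}{m\kappa}\Big]+O(s^{d+1}).$$

By Lemma 2.1,

$$e(k)=\frac{k^{-d/(d+1)}}{\Gamma\big(\frac1{d+1}\big)}\Big[2^dm\kappa(L^\dagger)^da-\frac{Ja}{m\kappa}\Big]+O(k^{-1}).$$

The first term in the bracket is the disagreement, and the second is the error of the average. Changing $\kappa$ trades one against the other. One, two and three messages give the rates $k^{-1/2}$, $k^{-2/3}$ and $k^{-3/4}$.

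**Example 4.2.** For algorithm (7) with any $\alpha\in(0,1)$, put $\sigma=(1-z)^\alpha/\rho$. Then

$$\frac1{1+mP_0}=\frac{\sigma}{\sigma+m},\qquad\frac{mP_j}{1+mP_j}=\frac{m\sigma}{\sigma^2+(m+\lambda_j)\sigma+\lambda_j}\quad(j\ge1).$$

These functions have no poles in $\operatorname{Re}\sigma\ge0$, so

$$e(k)=\frac{k^{-\alpha}}{\rho\,\Gamma(1-\alpha)}\Big[mL^\dagger a-\frac{Ja}m\Big]+o(k^{-\alpha}).$$

For $\alpha>1/2$ this is faster than Theorem 3.3 permits for a safe protocol with one message. So, whatever the gains, the algorithm has an unbounded trajectory on some balanced digraph. No redesign within Definition 2.2 with one message can keep this rate and become safe.

## 5. CONCLUSIONS

The optimal convergence exponent has been determined for the linear time-invariant protocols of Definition 2.2, when the normalized balanced digraph and the strong convexity constant are unknown. It equals $d/(d+1)$ for $d$ messages if the smoothness constant is known, and $1/2$ otherwise. Nabla fractional designs attain both values under constant disturbances. The following questions are not settled here.

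(i) The constants in the upper bounds depend on the graph and the costs, and their optimal dependence is not determined.

(ii) The lower bound does not cover agents with different filters, or protocols that evaluate gradients away from the state whose error is measured.

(iii) The optimal exponents for switching or unbalanced digraphs are not addressed.
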